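# Second derivative methods with bound constraints: a tight conditional lower bound on running time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gould and Robinson [*SIAM J. Optim.*, 20 (2010), pp. 2049–2079] showed that an SQP method can use exact second derivatives, and converge quadratically, without globally minimizing an indefinite quadratic program. We ask whether tractable steps can also improve on the $O(\varepsilon^{-2})$ iterations that first-order methods need to reduce the projected gradient to $\varepsilon$. Assume the randomized strong exponential time hypothesis, one-way permutations, and indistinguishability obfuscation. We prove that, even for an explicitly given quadratic on the unit box, no algorithm then runs in time $\varepsilon^{-2+c}$ times a polynomial in the input length, for any $c>0$. If complementarity is relaxed to tolerance $\varepsilon^\vartheta$, with $\vartheta\in(0,1]$ rational, the exponent $2$ becomes $1+\vartheta$. A barrier method attains this exponent for quadratics when work is counted in trust-region subproblems. We also prove, without unproved assumptions, that the optimal exponent for second-order critical points of such quadratics is exactly twice that of general local search.

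**Key words.** nonlinear programming, sequential quadratic programming, bound constraints, worst-case complexity, fine-grained complexity, local search

**AMS subject classifications.** 68Q17, 90C20, 90C26, 90C55, 90C60

## 1. Introduction.

In [13, 14], Gould and Robinson developed a sequential quadratic programming (SQP) method for the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)\ge0. \tag{NP}$$

A convex quadratic program (QP) supplies a *predictor* step, which secures global convergence. An *accelerator* step, which may come from an equality constrained QP with the exact Hessian, gives quadratic convergence to nondegenerate solutions. Near such solutions, therefore, nothing is lost by insisting on tractable subproblems. The accelerator was also meant to help far from a solution. This paper determines how much any such step can help in the worst case.

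Without constraints, second derivatives lower the number of iterations needed to reach a gradient of norm $\varepsilon$ from $O(\varepsilon^{-2})$ to $O(\varepsilon^{-3/2})$, and the subproblems are tractable [23]. With convex constraints, Cartis, Gould, and Toint [6] obtained an $O(\varepsilon^{-3/2})$ bound on evaluations but left open the cost of the steps. Tractable methods with this bound are known for bound constraints [15, 24, 28], but their stopping tests are weakened for variables near a bound.

For the projected gradient itself, Kontogiannis, Pagourtzis, and Panageas [20] obtain $O(\varepsilon^{-3/2})$ polynomial-time iterations when the Hessians have at most one negative eigenvalue. They also show that the usual cubic step is hard for the class CLS when there are two. This leaves open whether some other step could beat $\varepsilon^{-2}$.

We study the special case

$$\underset{x\in[0,1]^n}{\text{minimize}}\ f(x)=g^Tx+\tfrac12x^THx, \tag{BQP}$$

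where the data are rational and have total bit length $L$, $\|H\|_2\le1$, and $|f|\le1$ on the box. One evaluation reveals all of $f$, so oracle arguments such as [5] say nothing about this problem. Any lower bound must be conditional, because (BQP) is solvable in polynomial time if P = NP [27]. Fearnley et al. [10] proved that finding a KKT point of (BQP) is CLS-complete. That is evidence against a running time polynomial in $\log(1/\varepsilon)$, but it does not identify a power of $1/\varepsilon$.

Our main result, Theorem 4.4, identifies the power. Under the randomized strong exponential time hypothesis and two standard cryptographic assumptions, no algorithm reduces the projected gradient of (BQP) to $\varepsilon$ in time $O(L^C\varepsilon^{-2+c})$, whatever the constants $C$ and $c>0$. The projected gradient method, which is a predictor step with the identity as its Hessian, is then optimal in the exponent. So is the essentially $1/\eta$ bound of Ye [29] for reaching a complementarity gap $\eta$. The result rests on an unconditional reduction, Theorem 4.1, which embeds an $N$-step verifiable computation in an instance of (BQP) with $\varepsilon$ close to $N^{-1/2}$.

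The paper is organized as follows. Section 2 defines the problems that we compare. Section 3 constructs and analyzes the QP, and section 4 derives the lower bounds. Section 5 shows what can be gained by relaxing complementarity, and section 6 concludes.

**Notation.** We write $\partial_if$ for a partial derivative and $P$ for projection onto $[0,1]^n$. Time means bit operations. Algorithms may be randomized and must succeed with probability at least $2/3$. Tolerances supplied as input are powers of two. CNF and DNF stand for conjunctive and disjunctive normal form, and *Boolean* means having entries in $\{0,1\}$.

## 2. The problems.

We begin with the stopping tests.

**Definition 2.1** (critical points). *A point $x\in[0,1]^n$ is $(\varepsilon,\delta)$-critical if, for all $i$,*

$$\partial_if(x)\le\varepsilon\ \text{ when } x_i>\delta,\qquad \partial_if(x)\ge-\varepsilon\ \text{ when } x_i<1-\delta. \tag{2.1}$$

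*It is $\varepsilon$-critical if it is $(\varepsilon,\varepsilon)$-critical. It is second-order $\varepsilon$-critical if, in addition, the submatrix of the Hessian indexed by $\{i:\varepsilon<x_i<1-\varepsilon\}$ has no eigenvalue below $-\sqrt\varepsilon$.*

Thus $x$ is $\varepsilon$-critical exactly when $\|x-P(x-\nabla f(x))\|_\infty\le\varepsilon$. Our lower bounds also apply to the more demanding tests that use the two-norm or exact complementarity.

**Definition 2.2** (lines). *A line consists of an integer $N\ge1$, a bit string $v_0$, and Boolean circuits $S$ and $V$ with $V(0,v_0)=1$. Its size $s$ is the length of this description. A pair $(t,v)$ is valid if $0\le t\le N$ and $V(t,v)=1$. An end is a valid pair $(t,v)$ such that $(t+1,S(t,v))$ is not valid. A collision consists of valid pairs $(t,v)$ and $(t,v')$ with $v\ne v'$. Problem* (LINE) *asks for an end. Problem* (ULINE) *asks for an end or a collision.*

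Both problems can be solved by applying $S$ at most $N+1$ times. Problem (LINE) is general local search [19] with objective values in $\{0,\dots,N\}$: let $S$ be the improvement rule, and call $(t,v)$ valid if $v$ has value at least $t$. Problem (ULINE) is a version of the verifiable and unique line problems of [1, 4, 7, 11].

Let $e_{\rm L}$ and $e_{\rm U}$ be the infima of the numbers $e\ge0$ for which (LINE) and (ULINE), respectively, can be solved in time $O(s^CN^e)$ for some $C$. Clearly $e_{\rm U}\le e_{\rm L}\le1$.

For rational $\vartheta\in(0,1]$, let $e_1(\vartheta)$ be the infimum of the numbers $e\ge0$ for which an $(\varepsilon,\varepsilon^\vartheta)$-critical point of (BQP) can be found in time $O(L^C\varepsilon^{-e})$ for some $C$. Define $e_2$ in the same way for second-order $\varepsilon$-critical points.

Our first lemma replaces the circuits of a line by formulas of depth two.

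**Lemma 2.3.** *Fix an integer $d\ge1$. From a line of size $s$, one can construct in polynomial time a CNF formula $\Psi$, a map $T$ on bit strings, a string $X^0$, a power of four $r\ge4$ with $r^d\le\mathrm{poly}(s)N$, and a power of two $k\le\mathrm{poly}(s)$ with the following properties. Call a string legal if it satisfies $\Psi$.*

(i) *The strings have at most $k$ bits, of which $d\log_2r$ encode an integer called the time. The formula $\Psi$ has at most $k$ clauses, each with at most $k$ literals. The bits of $T$ are given by DNF formulas with at most $k$ terms in total.*

(ii) *The string $X^0$ is legal and has time $0$. Every legal $X$ has time less than $r^d-1$, and the time of $T(X)$ is one greater than that of $X$.*

(iii) *A legal $X$ with $T(X)$ illegal yields an end. Two distinct legal strings with the same time yield a collision.*

*Proof.* Take a circuit of fan-in two that maps $(t,v)$ to $t+1$, $S(t,v)$, and the validity of $(t,v)$, where $t$ has $\lceil\log_2(N+2)\rceil$ bits. Pad it to have $m$ nodes, inputs included, with $m$ a power of two. Let $Z(t,v)$ list the node values in topological order. Let $r$ be the least power of four with $r^d>m(N+1)$.

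For valid $(t,v)$ and $0\le j<m$, form a string with three fields:

- the time $tm+j$;
- the list $Z(t,v)$;
- the first $j$ bits of $Z(t+1,S(t,v))$, followed by $m-j$ zeros.

These are to be the legal strings. They are characterized by the following conditions. The high bits of the time agree with the input $t$ in the second field. The gates in that field are consistent, and its validity bit is one. For each value of the low bits $j$, each bit of the third field is a prescribed function of at most two earlier bits. These are polynomially many conditions on $O(\log m)$ bits each, so they form a CNF formula of polynomial size.

The map $T$ increments the time and computes bit $j+1$ of the third field. If $j=m-1$, it also moves the third field into the second and clears the third. For fixed $j$, each new bit outside the time field depends on at most two old bits. These bits, like the bits of an incremented integer, have DNF formulas of polynomial size.

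The map $T$ sends the string for $(t,v,j)$ to that for $(t,v,j+1)$ if $j<m-1$. If $j=m-1$, the image is legal exactly when $(t+1,S(t,v))$ is valid. Take $X^0$ to be the string for $(0,v_0,0)$, and take $k$ large enough. ∎

## 3. A quadratic program that follows a line.

A move of length $\varepsilon$ down a slope $\varepsilon$ gains $\varepsilon^2$, so (BQP) has room for about $\varepsilon^{-2}$ moves. However, if a computation is stored only in variables of size $\varepsilon$, falsifying it changes the objective very little, and an algorithm could skip ahead. We therefore store checkpoints at $d$ scales, with rarer checkpoints at larger scales.

Each checkpoint occupies a *cell*, a quadratic form on an orthant whose directions of negative curvature lie near legal strings. An empty cell sits at a nearly degenerate point from which the way down is hard to find. The scale below computes that direction and passes it up as a *hint*.

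Such forms originate with Murty and Kabadi [22]. The nested checkpoints follow Bennett [3], and the evaluation of gates by decreasing weights follows Krentel [21]. The essential quantitative point here is that each scale multiplies the number of steps by $r$ while multiplying the weights by only $O(k^2r)$.

### 3.1. The construction.

Take the data of Lemma 2.3, note that $d\le k$, and set

$$R=2^{20}k^2r,\quad K=(100k)^2,\quad \alpha=R^{-12},\quad\beta=R^{-13},\quad\theta=R^{-14},\quad W_\ell=R^{\ell-1}.$$

We write times in base $r$, with digit $1$ the least significant. All variables lie in $[0,1]$. The quadratic $q$ is the sum of the terms (3.2)–(3.5) below.

*Cells.* Each level $\ell=1,\dots,d$ has cells $(\ell,j)$ and *selector* variables $\pi_{\ell,j}$, for $0\le j<r$. A cell has a variable $p$, *literal* variables $y_b$ and $\bar y_b$ for each bit position $b$, and a slack $\sigma_C$ for each clause $C$ of $\Psi$. Let $\Sigma_C$ be the sum of its literal variables that occur in $C$, and define

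$$Q=\sum_b(y_b+\bar y_b-p)^2+\sum_by_b\bar y_b+\sum_C(\Sigma_C-p-k\sigma_C)^2. \tag{3.1}$$

For a vector $h$ indexed by some of the bit positions, put
$$D(h)=\sum_b\big[(1-h_b)y_b+h_b\bar y_b\big].$$
If $h$ is Boolean, this is the sum of the literals that $h$ makes false. The cell contributes

$$W_\ell\big[KQ-p^2+4D(\kappa)+\alpha D(h)-\beta p\big]. \tag{3.2}$$

The *key* $\kappa$ is indexed by the time bits. For cell $(\ell,j)$, its digits below position $\ell$ are $r-1$, and its digit in position $\ell$ is $j$. Its block of bits in a position $\ell'>\ell$ is $\sum_i\pi_{\ell',i}\,\mathrm{bin}(i)$, where $\mathrm{bin}(i)$ is the vector of binary digits of $i$. The *hint* $h$ is indexed by all bit positions and is specified below.

*Flags and copies.* Attached to each cell are a *flag* $c$, whose source is $p$, and *copies* $o_b$, whose sources are the $y_b$. They contribute

$$\frac{W_\ell}{100k}\Big[c\big(\tfrac12-p\big)+\sum_bo_b\big(\tfrac12-y_b\big)\Big]. \tag{3.3}$$

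*Selectors.* Let $c_0,\dots,c_{r-1}$ be the flags of level $\ell$. Put $m_j=\sum_{i<j}(1-c_i)+c_j$, omitting the last term when $j=r-1$. The selectors of the level contribute

$$\frac{W_\ell}{10^4k}\Big[\sum_j\pi_{\ell,j}\big(m_j-\tfrac12\big)+\sum_{i<j}\pi_{\ell,i}\pi_{\ell,j}\Big]. \tag{3.4}$$

If the flags are Boolean, then $m_j=0$ for exactly one index $j_\ell$, and $m_j\ge1$ for the others. The index $j_\ell$ is the first $j$ with $c_j=0$, or $r-1$ if there is none.

*Hints.* For $\ell\ge2$, the hint of every cell of level $\ell$ is the vector of copies of cell $(\ell-1,r-1)$. The hint at level $1$ is the output of a circuit with five layers. Its first two layers compute

$$X^-_b=\bigvee_{\ell}\bigvee_{j\ge1}\big(\pi_{\ell,j}\wedge\pi_{\ell-1,0}\wedge\dots\wedge\pi_{1,0}\wedge o_b^{(\ell,j-1)}\big)$$

and the conjunction of all the $\pi_{\ell,0}$. The next two compute $T(X^-)$. The last outputs $X^0$ if that conjunction is true, and $T(X^-)$ otherwise.

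The circuit has $G\le6rk^2$ gates. We represent negation by $z\mapsto1-z$, so that every gate may be taken to be a conjunction. A gate in layer $i$ with inputs $z_1,z_2,\dots$ has a variable $\chi$ and contributes

$$R^{-2i}\chi\Big[\sum_j(1-z_j)-\tfrac12\Big]. \tag{3.5}$$

This completes the definition of $q$. Let $u$ be the vector of all its variables. There are $n_0\le13rk^2<R/2$ of them. Give $u_i$ the weight $w_i=W_\ell$ if it belongs to level $\ell$, and $w_i=1$ if it is a gate variable. Inspection of (3.1)–(3.5) shows that

$$|\partial_i\partial_jq|\le R^2\min(w_i,w_j)\quad\text{and}\quad|\partial_iq(0)|\le R^2w_i. \tag{3.6}$$

**Definition 3.1.** *A point $u\in[0,1]^{n_0}$ is $\theta$-stationary if $\partial_iq(u)\le\theta w_i$ whenever $u_i>0$, and $\partial_iq(u)\ge-\theta w_i$ whenever $u_i<1$.*

### 3.2. Properties of stationary points.

We first check that the auxiliary variables behave as intended.

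**Lemma 3.2.** *The following hold at a $\theta$-stationary point.*

(i) *A flag or copy is $0$ if its source is below $3/8$, and $1$ if its source is above $5/8$.*

(ii) *If the flags of level $\ell$ are Boolean, then $\pi_{\ell,j_\ell}=1$ and the other selectors of that level vanish.*

(iii) *If all copies and selectors are Boolean, then each gate variable equals the value of its gate.*

*Proof.* The *load* on one of these variables is the part of its partial derivative that does not come from its own term (3.3), (3.4), or (3.5). At level $\ell$, the gates contribute at most $GR^{-2}\le W_\ell/R$ in magnitude to the load on a copy or selector. Hints contribute at most $r\alpha W_{\ell+1}\le W_\ell/R$ to the load on a copy. Keys contribute at most
$$4kr(W_1+\dots+W_{\ell-1})\le 8krW_\ell/R$$
to the load on a selector.

The magnitude of the load on a selector, plus $\theta W_\ell$, is therefore at most a quarter of the factor in front of (3.4). Hence

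$$m_j+\sum_{i\ne j}\pi_{\ell,i}\ \begin{cases}\le3/4&\text{if }\pi_{\ell,j}>0,\\ \ge1/4&\text{if }\pi_{\ell,j}<1.\end{cases}$$

For Boolean flags, the first inequality forces $\pi_{\ell,j}=0$ when $j\ne j_\ell$, and the second then gives $\pi_{\ell,j_\ell}=1$. This proves (ii).

Since $m_j\ge0$ always, the first inequality also gives $\sum_j\pi_{\ell,j}<2$, whether or not the flags are Boolean. The load on a flag is thus at most $2W_\ell/(10^4k)$ in magnitude. For both flags and copies, the magnitude of the load plus $\theta W_\ell$ is at most an eighth of the factor in front of (3.3). This proves (i).

For a gate in layer $i$, the corresponding quantity is at most $GR^{-2i-2}+r\alpha+\theta<\frac12R^{-2i}$. With Boolean inputs, the bracket in (3.5) is $-\frac12$ if the gate is true and at least $\frac12$ otherwise. Induction on the layers proves (iii). ∎

Call a cell *lit* if $p\ge1/8$ and *dark* otherwise. Its *reading* is the string $X$ with $X_b=1$ exactly when $y_b>\bar y_b$. The next lemma shows that a lit cell holds a correct checkpoint, and that a correct hint lights a cell unless it exposes a collision.

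**Lemma 3.3.** *At a $\theta$-stationary point, consider a cell of level $\ell$ with Boolean key $\kappa$, hint $h$, reading $X$, and variables $z=(p,y,\bar y,\sigma)$.*

(i) *If the cell is dark, then $\|z\|_\infty<3/8$, and its flag and copies vanish.*

(ii) *If it is lit, then $X$ is legal with time $\kappa$, its flag is $1$, and its copies equal $X$.*

(iii) *If it is dark and $h$ is a legal string with time $\kappa$, then $X$ is legal with time $\kappa$ and $X\ne h$. Moreover, $z\ne0$ and*
$$z^T(\nabla^2_{zz}q)z\le-\theta W_\ell\|z\|_2^2. \tag{3.7}$$

*Proof.* Put $\hat q=q/W_\ell$ and $\nu=\max(p,\sqrt{KQ})$. The entries of $h$ lie in $[0,1]$, so $D(h)$ and $D(\kappa)$ have nonnegative coefficients. We make four observations.

First, each linear form that is squared in (3.1) has magnitude at most $\sqrt Q$. Literals are therefore at most $p+\sqrt Q$, and

$$\|z\|_\infty\le p+2\sqrt Q\le1.02\,\nu. \tag{3.8}$$

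Second, stationarity gives $z^T\nabla_z\hat q\le\theta\|z\|_1\le\beta\nu$. Since $KQ-p^2$ is homogeneous of degree two, it follows that

$$2KQ-2p^2+4D(\kappa)+\alpha D(h)\le2\beta\nu+E,\qquad E=\frac{cp+\sum_bo_by_b}{100k}. \tag{3.9}$$

By Lemma 3.2(i), a flag or copy is at most $8/3$ times its source. Together with (3.8), this gives $E\le\nu^2/10$.

Third, let $\lambda<3/8$ be a literal variable and $\lambda'$ the opposite literal. Any copy of $\lambda$ vanishes, and $\lambda$ occurs in at most $k+1$ squares. Hence

$$\partial\hat q/\partial\lambda\ge K\big(\lambda'-4k\sqrt Q\big). \tag{3.10}$$

We may add $\alpha$ to the right-hand side if $h$ is Boolean and makes $\lambda$ false.

Fourth, we claim the following.

$(*)$ Let $Y$ be a legal string with time $\kappa$, and suppose that all literals made false by $Y$ vanish at $z$. If $Y=h$ or $p\ge1/8$, then $\|z\|_\infty=1$.

To prove this, define a direction $v\ge0$ by giving $p$ the value $1$, the literals their truth values under $Y$, and each $\sigma_C$ the value $(\Sigma_C-1)/k$. Every linear form that is squared in (3.1) vanishes at $v$. Thus $v^T\nabla Q(z)$ is the sum of the literals made false by $Y$, which is zero. The derivative of $D(\kappa)$ along $v$ is zero. That of $D(h)$ is at most $k$, and is zero if $Y=h$. That of (3.3) is nonpositive. Since $\alpha k\le1/4$, either hypothesis gives $v^T\nabla_z\hat q\le-\beta$. If $\|z\|_\infty<1$, however, stationarity gives $v^T\nabla_z\hat q\ge-3k\theta>-\beta$. This proves $(*)$.

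We now distinguish two cases.

*Case 1: $KQ\ge4p^2$.* Here $\nu^2=KQ$, and (3.9) gives $1.4\nu^2\le2\beta\nu$. Hence $\nu\le2\beta$, the cell is dark, and (i) follows from (3.8) and Lemma 3.2(i).

Suppose that $h$ were legal with time $\kappa$. By (3.10), every literal made false by $h$ would have derivative at least $\alpha-800k^2\beta>\theta$, and so would vanish. Then $(*)$ would contradict (i). The hypothesis of (iii) therefore cannot hold in this case.

*Case 2: $KQ<4p^2$.* Here $p>0$, $\nu<2p$, and $\sqrt Q<p/(50k)$. By (3.8), $\|z\|_\infty\le1.04p$, which gives (i).

Since $y_b\bar y_b\le Q$, the literals made false by $X$ are at most $\sqrt Q$. Those made true are at least $p-2\sqrt Q\ge0.96p$. If $X$ violated a clause $C$, then $\Sigma_C\le p/50$, and the linear form for $C$ would have magnitude greater than $\sqrt Q$. Thus $X$ is legal. Inequality (3.9) gives $4D(\kappa)\le2.4p^2+4\beta p<3p$, whereas a wrong time bit would give $4D(\kappa)\ge3.84p$. Thus $X$ has time $\kappa$.

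By (3.10), each literal made false by $X$ has derivative at least $Kp/2$. If the cell is lit, this exceeds $\theta$, so these literals vanish and $(*)$ gives $1.04p\ge1$. Then $p$ and all true literals exceed $5/8$, and Lemma 3.2(i) proves (ii).

Finally, assume the hypothesis of (iii). If $X=h$, the false literals have derivative at least $\alpha>\theta$ and vanish, so $(*)$ contradicts (i). Hence $X\ne h$ and $D(h)\ge0.96p$. Since $E=0$ by (i), inequality (3.9) gives

$$z^T(\nabla^2_{zz}\hat q)z=2(KQ-p^2)\le4\beta p-0.96\alpha p\le-\alpha p/2.$$

As $p<1/8$, we have $\|z\|_2^2\le4k(1.04p)^2\le kp$, and (3.7) follows. ∎

We now combine the cells. Define the *list* of a point to consist of $X^0$, the readings of all cells, and the images of these readings under $T$.

**Lemma 3.4.** *At a $\theta$-stationary point, at least one of the following holds.*

(a) *The list yields an end.*

(b) *The list yields a collision, and some dark cell has $z\ne0$ and satisfies* (3.7).

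*Proof.* We first work down through the levels. The keys of level $d$ are constants. If the keys of level $\ell$ are Boolean, then Lemma 3.3 makes its flags and copies Boolean, and Lemma 3.2(ii) makes its selectors the indicator vector of $j_\ell$. The keys of level $\ell-1$ are then Boolean. These conclusions therefore hold at every level, and the gates are correct by Lemma 3.2(iii).

Let $J$ be the time with digits $j_d,\dots,j_1$. If $J=0$, the hint at level $1$ is $X^0$. Otherwise, let $\ell$ be the lowest level with $j_\ell>0$. Cell $(\ell,j_\ell-1)$ is lit, its key is $J-1$, and its reading is $X^-$. The hint at level $1$ is then $T(X^-)$. If this string is illegal, (a) holds. We may thus assume that the hint at level $1$ is legal with time $J$, which is the key of cell $(1,j_1)$.

Now suppose that (b) fails, and work upward. Assume that the hint of cell $(\ell,j_\ell)$ is legal and that its time equals the key of the cell. By Lemma 3.3(iii), the cell is lit. The definition of $j_\ell$ then forces $j_\ell=r-1$.

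If $\ell<d$, the copies of this cell are the hint at level $\ell+1$. They form a legal string whose time has digits $j_d,\dots,j_{\ell+1},r-1,\dots,r-1$. This is the key of cell $(\ell+1,j_{\ell+1})$, so the argument repeats.

Eventually cell $(d,r-1)$ is lit. Its reading is then legal with time $r^d-1$, contrary to Lemma 2.3(ii). ∎

### 3.3. Scaling to the unit box.

It remains to shrink each variable in proportion to the square root of its weight. This is the source of the exponent two.

**Lemma 3.5.** *Let $\varepsilon$ and $\delta$ be powers of two such that*

$$\varepsilon\le\delta\le R^{-20}\quad\text{and}\quad\varepsilon\delta\le R^{-(d+88)}. \tag{3.11}$$

*In time polynomial in $R$ and $\log(1/\varepsilon)$, one can construct an instance of* (BQP) *with $n\le R$ such that every $(\varepsilon,\delta)$-critical point yields an end or a collision. If $\delta=\varepsilon$ and $d\ge72$, then every second-order $\varepsilon$-critical point yields an end.*

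*Proof.* Put $\xi=R^{-19}$ and $a_i=\max\{(w_iR^{-d})^{1/2},\,\delta/\xi\}$. Each $a_i$ is a power of two and is less than $1/3$. Introduce new variables $u_i'$ and define

$$F(u,u')=q(u)+\tfrac12R^{22}\sum_iw_i(u_i+u_i'-1)^2,\qquad0\le u_i,u_i'\le1/a_i.$$

Let $x\in[0,1]^{2n_0}$ have coordinates $a_iu_i$ and $a_iu_i'$, and let
$$f(x)=R^{-(d+25)}\big(F(u,u')-F(0,0)\big).$$
By (3.6) and the bound $a_i^2\ge w_iR^{-d}$, the entries of $H$ and $g$ have magnitude at most $2R^{-3}$. Thus $f$ is an instance of (BQP).

Let $x$ be $(\varepsilon,\delta)$-critical. We have $\delta\le a_i\xi$, and (3.11) gives $R^{d+25}a_i\varepsilon\le\xi w_i$. Hence, for $\zeta=u_i$ or $\zeta=u_i'$,

$$\partial F/\partial\zeta\le\xi w_i\ \text{ if }\zeta>\xi,\qquad\partial F/\partial\zeta\ge-\xi w_i\ \text{ if }\zeta<1/a_i-\xi. \tag{3.12}$$

Put $\lambda_i=R^{22}(u_i+u_i'-1)$, so that $\partial F/\partial u_i'=w_i\lambda_i$ and $\partial F/\partial u_i=\partial_iq+w_i\lambda_i$. Then

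$$\lambda_i\ge-\xi\ \text{ for all } i,\qquad\lambda_i\le\xi\ \text{ if }u_i<1-\xi. \tag{3.13}$$

Indeed, the first bound follows from (3.12) unless $u_i'>2$, in which case $\lambda_i>0$. The second follows from (3.12) unless $u_i'\le\xi$, in which case $\lambda_i<0$.

Let $U=\max_iu_i$. If $U>1$, then (3.6) and (3.12), applied at a maximizing index, give $R^{22}(U-1)\le2R^3U$. In every case, therefore, $U\le1+3\xi$.

Define $\hat u_i$ to be $0$ if $u_i\le\xi$, to be $1$ if $u_i\ge1-\xi$, and to be $u_i$ otherwise. By (3.12) and (3.13), $\partial_iq(u)\le2\xi w_i$ if $\hat u_i>0$, and $\partial_iq(u)\ge-2\xi w_i$ if $\hat u_i<1$. By (3.6), $|\partial_iq(\hat u)-\partial_iq(u)|\le3\xi R^3w_i$. Since $2\xi+3\xi R^3\le\theta$, the point $\hat u$ is $\theta$-stationary. Lemma 3.4 proves the first claim.

Now let $\delta=\varepsilon$, so that $a_i^2=w_iR^{-d}$ by (3.11). Suppose that alternative (b) of Lemma 3.4 holds at $\hat u$, and extend the vector $z$ of that cell by zeros. On the support of $z$ we have $\xi<u_i<3/8$, and (3.13) gives $1/2<u_i'<2$. The corresponding coordinates of $x$ thus lie in $(\varepsilon,1-\varepsilon)$.

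The direction $(z,-z)$ leaves the penalty terms in $F$ unchanged. By (3.7), the corresponding direction in $x$ has Rayleigh quotient at most

$$-\frac{\theta W_\ell}{2R^{d+25}\,W_\ell R^{-d}}=-\tfrac12R^{-39}.$$

If $d\ge72$, then $\sqrt\varepsilon\le R^{-40}$, so $x$ is not second-order $\varepsilon$-critical. At a second-order $\varepsilon$-critical point, alternative (a) must therefore hold. ∎

## 4. Lower bounds.

We first compare the exponents of section 2 and then bound the exponent of (ULINE).

### 4.1. Unconditional relations between the exponents.

**Theorem 4.1.** *For every rational $\vartheta\in(0,1]$ we have $e_1(\vartheta)\ge(1+\vartheta)e_{\rm U}$. Moreover,*

$$2e_{\rm U}\le e_1(1)\le e_2=2e_{\rm L}\le2.$$

*Proof.* Suppose that $(\varepsilon,\varepsilon^\vartheta)$-critical points can be found in time $O(L^C\varepsilon^{-e})$. Fix a large $d$. Given a line, choose the largest $\varepsilon$ such that $\varepsilon$ and $\delta=\varepsilon^\vartheta$ are powers of two and $\varepsilon\delta\le R^{-(d+88)}$. Then $1/\varepsilon=O(R^{(d+88)/(1+\vartheta)})$, and (3.11) holds if $d$ is large enough in terms of $\vartheta$.

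Apply the algorithm to the instance of Lemma 3.5, which has $L=O(R^3)$. The list is obtained from the output by polynomially many comparisons of rationals, each taking nearly linear time. Up to logarithmic factors, the total time is $O(R^{C'+de/(1+\vartheta)})$, where $C'$ does not depend on $d$. Since $R^d\le\mathrm{poly}(s)N$ for fixed $d$, we obtain

$$e_{\rm U}\le\frac e{1+\vartheta}+\frac{C'}d.$$

Letting $d\to\infty$ proves the first claim. The last assertion of Lemma 3.5 gives $e_2\ge2e_{\rm L}$ in the same way. The inequalities $e_1(1)\le e_2$ and $e_{\rm L}\le1$ are immediate.

It remains to prove $e_2\le2e_{\rm L}$. For (BQP) we have $|\partial_if|\le2+\sqrt n$ on the box. There is therefore a dyadic grid, with $O(\log(n/\varepsilon))$ bits per coordinate, such that rounding to it changes $f$ by at most $\varepsilon^2/(4n+4)$. Let $H(x)$ be the submatrix of $H$ indexed by $\{i:0<x_i<1\}$.

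Define $S(x)$ as follows. Replace $x$ by $P(x-\nabla f(x))$ and round. While $H(x)$ is not positive semidefinite, find a direction of negative curvature for it by Gaussian elimination, orient the direction to have nonpositive slope, follow it until a bound is reached, and round. Each pass fixes another variable, so there are at most $n$ passes. Hence $S$ has a circuit of size polynomial in $L$ and $\log(1/\varepsilon)$. If $x$ is not $\varepsilon$-critical, the first step gains at least $\varepsilon^2/2$, so $f(S(x))\le f(x)-\varepsilon^2/4$.

Call $(t,x)$ valid if $x$ is a grid point, $H(x)\succeq0$, and $f(x)\le1-t\varepsilon^2/4$. Take $v_0=0$ and $N=\lceil8/\varepsilon^2\rceil+1$. No pair with $t=N$ is valid. Every end of this line is therefore $\varepsilon$-critical with $H(x)\succeq0$, and so is second-order $\varepsilon$-critical. ∎

Thus the exponent $2$ for second-order critical points can be lowered if and only if every local search problem can be solved in time $O(s^CN^{1-c})$, for fixed constants $C$ and $c>0$.

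### 4.2. Hard lines.

We use the following assumptions.

*Assumption 4.2.*

(a) (Randomized strong exponential time hypothesis; see [17].) For each $c>0$ there is a clause width for which satisfiability of CNF formulas in $m$ variables cannot be decided in time $O(2^{(1-c)m})$.

(b) One-way permutations and an indistinguishability obfuscator exist, both secure against circuits of polynomial size.

Two families of distributions, indexed by $\lambda$, are *indistinguishable* if every family of circuits of size $\mathrm{poly}(\lambda)$ accepts them with probabilities that differ by $\lambda^{-\omega(1)}$. An *indistinguishability obfuscator* [2] is a randomized polynomial-time map that takes $1^\lambda$ and a circuit to an equivalent circuit. Its outputs on any two equivalent circuits of the same polynomial size must be indistinguishable. A construction from well-studied assumptions is given in [18].

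We need two standard consequences of one-way permutations; see [12] and [25].

- There is an injective polynomial-time map $\Gamma:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ whose value at a uniform input is indistinguishable from uniform.
- There is a *puncturable pseudorandom function* $\mathcal F$ with values in $\{0,1\}^\lambda$, which is evaluated in polynomial time from a random key. For any fixed input $z$, one can derive a punctured key that evaluates $\mathcal F$ at every other input. Given the punctured key, $\mathcal F(z)$ is indistinguishable from uniform.

The next proof adapts the chain of obfuscated signatures of Bitansky, Paneth, and Rosen [4], using the puncturing method of [25]. Running an exhaustive search along a verifiable line is an idea taken from [7].

**Lemma 4.3.** *Under Assumption 4.2, $e_{\rm U}=1$.*

*Proof.* Suppose that (ULINE) can be solved in time $O(s^CN^{1-c})$ with $0<c<1$. Let $\Phi$ be a CNF formula of fixed width in $m$ variables. Put $N=2^m$ and $\lambda=2\lceil N^\eta\rceil$, where $\eta>0$ will be chosen below. For large $m$, both $m$ and the length of $\Phi$ are at most $\lambda$.

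Number the assignments $0,\dots,N-1$. Let $b_0=0$ and $b_{t+1}=b_t\vee\Phi(t)$, so that $b_N=1$ exactly when $\Phi$ is satisfiable.

Let $\mathcal P$ be the following program on inputs $(t,b,\tau)$ with $0\le t\le N$. It rejects unless $\tau=\mathcal F(t,b)$. Otherwise it accepts, and if $t<N$ it also outputs $(b',\mathcal F(t+1,b'))$, where $b'=b\vee\Phi(t)$. We pad $\mathcal P$ and its variants below to a common size polynomial in $\lambda$.

An obfuscation of $\mathcal P$ supplies the circuits $V$ and $S$ of a line with $v_0=(0,\mathcal F(0,0))$. Its size is at most $\lambda^{C_0}$, where $C_0$ does not depend on $\eta$ or on the width.

Call an accepted input with $b\ne b_t$ a *forgery*. Every end has $t=N$, and every collision contains a forgery. A solution without a forgery therefore reveals $b_N$. We show that the solver produces a forgery with probability $o(1)$. Note that it runs in time polynomial in $\lambda$.

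For $0\le j\le N+1$, let $\mathcal P_j$ act as $\mathcal P$, except that it rejects whenever $t<j$ and $b\ne b_t$. This program is small, because the first satisfying assignment, if there is one, determines all the $b_t$. Fix $j\le N$ and put $z=(j,1-b_j)$. The program $\mathcal P_j$ never uses the input $z$ of $\mathcal F$ to form an output, and $z\ne(0,0)$. Make four successive changes to the program being obfuscated.

1. Use the key punctured at $z$, and replace the test at $z$ by $\Gamma(\tau)=Y$, where $Y=\Gamma(\mathcal F(z))$ is stored. Since $\Gamma$ is injective, the new program is equivalent to $\mathcal P_j$.
2. Replace $\mathcal F(z)$ in the definition of $Y$ by a uniform string.
3. Replace $Y$ by a uniform string.
4. Replace the program by $\mathcal P_{j+1}$. The two are equivalent unless $Y$ lies in the range of $\Gamma$, which has probability $2^{-\lambda}$.

Even given $v_0$, these changes are indistinguishable, by the security of the obfuscator, of $\mathcal F$, of $\Gamma$, and of the obfuscator, respectively.

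A circuit of polynomial size can run the solver and test its output for a forgery. There are only $4(N+1)\le\mathrm{poly}(\lambda)$ changes between $\mathcal P_0=\mathcal P$ and $\mathcal P_{N+1}$, and the latter admits no forgery. If the forgery probability for $\mathcal P$ stayed bounded away from zero along an infinite sequence of formulas, one of the changes would be detected with inverse polynomial advantage. This is impossible.

We can therefore decide satisfiability with probability $2/3-o(1)$, which repetition improves, in time $O(\lambda^{C_1}N^{1-c})$. Here $C_1$ does not depend on $\eta$ or on the width. Choosing $\eta=c/(2C_1)$ gives time $O(2^{(1-c/2)m})$ for every width, contrary to Assumption 4.2(a). ∎

### 4.3. The main result.

**Theorem 4.4** (optimal exponent). *Let Assumption 4.2 hold, and let $\vartheta\in(0,1]$ be rational. Then there are no constants $C$ and $c>0$ for which an $(\varepsilon,\varepsilon^\vartheta)$-critical point of* (BQP) *can be found in time*

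$$O\big(L^C\varepsilon^{-(1+\vartheta)+c}\big).$$

*The optimal exponents for $\varepsilon$-critical and second-order $\varepsilon$-critical points are $e_1(1)=e_2=2$.*

*Proof.* Combine Theorem 4.1 and Lemma 4.3. ∎

To state the consequences for SQP and interior methods, write the bounds as $c(x)\ge0$, with components $x_i$ and $1-x_i$ and Jacobian $J$.

**Corollary 4.5.** *Let Assumption 4.2 hold, and fix constants $C$ and $\gamma>0$.*

(i) *No method whose iterations take time polynomial in $L$ and $\log(1/\varepsilon)$ finds, for every instance of* (BQP) *and within $O(L^C\varepsilon^{-2+\gamma})$ iterations, a pair $(x,y)$ with*
$$\|\nabla f(x)-J^Ty\|_\infty\le\varepsilon\quad\text{and}\quad\|\min(c(x),y)\|_\infty\le\varepsilon.$$

(ii) *No algorithm finds, for every instance of* (BQP) *and in time $O(L^C\eta^{-1+\gamma})$, a feasible $x$ and $y\ge0$ with $\nabla f(x)=J^Ty$ and $c(x)^Ty\le\eta$.*

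*Proof.* In (i), each $x_i$ lies within $\varepsilon$ of $[0,1]$, and every multiplier is at least $-\varepsilon$. If $x_i>\varepsilon$, the multiplier of its lower bound is at most $\varepsilon$, so $\partial_if(x)\le3\varepsilon$. The upper bounds are treated symmetrically. Hence $P(x)$ is $(3+\sqrt n)\varepsilon$-critical.

In (ii), $x_i\,\partial_if(x)\le\eta$ and $-(1-x_i)\partial_if(x)\le\eta$, so $x$ is $\sqrt\eta$-critical. Either algorithm would contradict Theorem 4.4. ∎

Part (i) covers any combination of convex QPs, linear programs, equality constrained QPs, and eigenvalue computations that is carried out in polynomial time per iteration.

## 5. Relaxing complementarity.

Theorem 4.4 leaves room for improvement when $\delta$ is larger than $\varepsilon$. The following method uses all of that room for quadratics. It is a simple variant of the interior methods in [15, 29], included to show that the dependence on $\delta$ is the right one.

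In this section, $f$ is any function with $|f|\le1$ on the box whose Hessian is Lipschitz continuous there with constant $M\ge0$. Define

$$\rho=\min\Big\{\frac\delta2,\sqrt{\frac\varepsilon{2M}}\Big\},\qquad\mu=\frac{\varepsilon\rho}2,\qquad\psi(x)=\frac{f(x)}\mu-\sum_i\log\big(4x_i(1-x_i)\big),$$

with $\rho=\delta/2$ if $M=0$.

**Algorithm 5.1.** Barrier trust-region method.

> Set $x\leftarrow(\frac12,\dots,\frac12)$ and $\Delta\leftarrow1/10$.
>
> **do**
>
> 1. Set $D\leftarrow\mathrm{diag}\big(\min\{x_i,1-x_i,\rho\}\big)$.
> 2. Let $m(z)$ be the second-order Taylor model of $\psi(x+Dz)$ at $z=0$.
> 3. Compute a global minimizer $z$ of $m$ subject to $\|z\|_2\le\Delta$.
> 4. Set $x\leftarrow x+Dz$.
>
> **until** $x$ is $(\varepsilon,\delta)$-critical.

**Theorem 5.1.** *For $\varepsilon,\delta\in(0,1)$, Algorithm 5.1 stops after $O\big((\varepsilon\delta)^{-1}+\sqrt M\,\varepsilon^{-3/2}\big)$ iterations.*

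*Proof.* On the ball $\|z\|_2\le\Delta$, the Hessian of $z\mapsto\psi(x+Dz)$ has Lipschitz constant at most $M\rho^3/\mu+2/0.9^3\le4$. Let $x^+=x+Dz$. If $m(0)-m(z)\ge\Delta^3$, Taylor's theorem gives $\psi(x^+)\le\psi(x)-\Delta^3/3$. Since $\psi$ starts at a value of at most $1/\mu$ and is never below $-1/\mu$, this happens $O(1/\mu)$ times.

Suppose instead that $m(0)-m(z)<\Delta^3$. The optimality conditions for the subproblem give a multiplier $\lambda\ge0$ such that

$$\nabla m(z)=-\lambda z,\qquad\lambda(\Delta-\|z\|_2)=0,\qquad m(0)-m(z)\ge\tfrac12\lambda\|z\|_2^2.$$

Hence $\|\nabla m(z)\|_2\le2\Delta^2$, and so $\|D\nabla\psi(x^+)\|_2\le4\Delta^2=0.04$. Since $x_i^+\le1.1x_i$ and $1-x_i^+\le1.1(1-x_i)$, we obtain

$$\Big|\frac{\partial_if(x^+)}\mu-\frac1{x_i^+}+\frac1{1-x_i^+}\Big|\le0.04\Big(\frac{1.1}{x_i^+}+\frac{1.1}{1-x_i^+}+\frac1\rho\Big).$$

If $x_i^+>\delta$, it follows that $\partial_if(x^+)\le2\mu/\delta+\mu/\rho\le\varepsilon$. The other half of (2.1) is symmetric, so the algorithm stops. ∎

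For quadratics and $\delta=\varepsilon^\vartheta$, this is $O(\varepsilon^{-(1+\vartheta)})$ trust-region subproblems, which matches the exponent in Theorem 4.4. For general $f$ and fixed $M$, it is $O(\varepsilon^{-3/2})$ subproblems whenever $\vartheta\le1/2$. Under Assumption 4.2, no method with polynomial-time iterations has an $O(\varepsilon^{-3/2})$ bound for any $\vartheta>1/2$.

## 6. Conclusions.

The results of [14] show that tractable second derivative steps suffice for fast convergence near a nondegenerate solution. We have shown that, under Assumption 4.2, they cannot lower the worst-case exponent for the usual KKT residual, even for a quadratic objective and simple bounds. The unconstrained exponent $3/2$ is recovered by relaxing complementarity, and the threshold tolerance is $\sqrt\varepsilon$. These statements concern worst-case bit complexity. They do not restrict asymptotic rates or performance on typical problems. Our lower bound for tests based on a complementarity gap has exponent $1$, so it is consistent with the known $O(\varepsilon^{-3/2})$ bounds for such tests.

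The closest earlier results are the CLS-hardness theorems for QPs in [8, 10, 20]. They use polynomial-time reductions, for which the power of $1/\varepsilon$ is immaterial. Cryptographic hardness of continuous local search is due to Hubáček and Yogev [16], and lines that require a prescribed amount of sequential work appear in [9]. Hardness under tolerances relative to each participant's scale, as in Definition 3.1, is known for congestion games [26]. The recent $\Omega(\varepsilon^{-2})$ bound in [30] uses a convex feasible set built from a zero-chain function. In the present paper the feasible set is the unit box, the objective is given in full, and the algorithm is unrestricted.

We do not know whether $e_1(1)=2e_{\rm U}$ holds unconditionally, or whether the cryptographic part of Assumption 4.2 can be removed.
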